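# Three failures of the mean-field theory in stochastic neural networks: short proofs at the first perturbative order

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the three failures of the mean-field theory found by Fasoli and Faugeras in networks of rate neurons. As in their work, every neuron has the same number $M$ of incoming connections, and the results concern the first order in the intensities of three independent Gaussian sources of randomness, not all zero.

First, a source with a fixed positive correlation prevents independence in the thermodynamic limit. Second, for uncorrelated sources, all pairwise correlations vanish uniformly at every fixed time if and only if $M\to\infty$.

The main result is *stochastic synchronization*. Suppose that the sources are uncorrelated, that the Jacobian has one simple eigenvalue with non-negative real part, and that its other eigenvalues have negative real parts. Then in an excitatory network all correlations tend to $1$ with time. The proof compares two variances and uses no diagonalization. It also shows that in an inhibitory network the original statement needs a correction of sign.

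## 1 Introduction

A mean-field theory replaces a neural network by independent copies of one neuron. Its validity therefore depends on how the wiring of the network, or *structural connectivity*, determines the correlations, or *functional connectivity*.

Fasoli and Faugeras [1] studied this relation by expanding a rate model around a stationary state, an approach developed further in [2][3]. They found three obstacles to independence: correlated sources of randomness, a bounded number of incoming connections, and stochastic synchronization. They treat the first two by Fourier analysis of complete and circulant graphs, supported for the second by a numerical plot. For the third, which is their general theorem, they diagonalize the Jacobian and compute the leading term of every contribution to the covariance.

The later proofs of related results that we know also pass through a spectral decomposition. Ordorica Arango and Franci [4] use the Jordan form and a singular limit for stable networks with static random inputs. Masuda [5] presents the rank-one asymptotics of the stationary covariance near a bifurcation, using left and right eigenvectors of a diagonalizable Jacobian.

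Here we do not compute the leading term of the covariance. Two random variables are almost perfectly correlated when their difference fluctuates much less than either of them. One right eigenvector and the Cauchy–Schwarz inequality bound the fluctuations of each neuron from below, while suitably weighted differences feel only the stable eigenvalues. No left eigenvector or basis of eigenvectors is needed.

This argument also covers three cases that the computation in [1] does not. These are a non-diagonalizable Jacobian, a critical eigenvalue equal to zero (that computation divides by it), and the approach to criticality from the stable side (asserted there by continuity). Moreover, it shows that the limit of the correlation can be $-1$. This sign is lost in [1], but it appears in related models in [3][4].

The ingredients have precedents. Passing to differences is standard for noisy consensus protocols [6] and is the idea behind cointegration [7]. For the first two obstacles we expand the covariance over paths of the graph, as is done for spiking networks in [8]. The role of the degree in the propagation of chaos is well understood for diffusions with deterministic weights: see [9], which includes a Gaussian example showing sharpness. Our contribution is a short and complete derivation for the model of [1].

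In Section 2 we describe the model, and in Section 3 we derive its covariance. Section 4 contains one estimate on the fundamental matrix. In Section 5 we prove the three results; the proof of synchronization, in Section 5.3, does not depend on Section 4. Appendix A bounds the error of the first-order approximation.

## 2 Description of the model

We consider $N\ge2$ neurons on a directed graph without loops, each with $M\ge1$ incoming connections. We set $P_{ij}=1/M$ if there is a connection from $j$ to $i$, and $P_{ij}=0$ otherwise. So $P\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the vector of ones. The membrane potentials satisfy

$$
dV=\Big[-\frac{V}{\tau}+\Big(\Lambda P+\frac{\sigma_3W+\sigma_4Z(t)}{M}\Big)S(V)+\overline I\,\mathbf 1+\sigma_5H(t)\Big]dt+\sigma_1\,dB. \tag{2.1}
$$

Here $\tau>0$ and $\sigma_m\ge0$. The sigmoid $S(x)=T_{MAX}/(1+e^{-\lambda(x-V_T)})$, with $T_{MAX},\lambda>0$, acts on each component. The network is *excitatory* if $\Lambda>0$ and *inhibitory* if $\Lambda<0$; we exclude $\Lambda=0$. The functions $Z$ and $H$ are deterministic, and $W$ and $Z$ vanish off the connections. We fix a solution $\mu$ of $\mu=\tau[\Lambda S(\mu)+\overline I]$.

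There are three mutually independent Gaussian sources of randomness:

- the standard Brownian motions $B_i$, with pairwise correlation $C_1$;
- the initial conditions $V_i(0)$, with mean $\mu$, variance $\sigma_2^2$ and pairwise correlation $C_2$;
- the entries of $W$ on the connections, with mean $0$, variance $1$ and pairwise correlation $C_3$.

We always assume that $\sigma_1,\sigma_2,\sigma_3$ are not all zero.

At the first order in the $\sigma_m$, the terms $Z$ and $H$ only shift the mean. The random part $X$ of $V$ solves

$$
dX=(AX+\xi)\,dt+\sigma_1\,dB,\qquad X(0)=V(0)-\mu\mathbf 1, \tag{2.2}
$$

where

$$
A=-\frac1\tau\mathrm{Id}+gP,\qquad g=\Lambda S'(\mu),\qquad \xi=\frac{\sigma_3S(\mu)}{M}W\mathbf 1 .
$$

Note that $g$ has the sign of $\Lambda$, and that $A\mathbf 1=\alpha\mathbf 1$ with $\alpha=g-1/\tau$. As in [1], the object of study is the first-order correlation

$$
\rho_{ij}(t)=\operatorname{Corr}\big(X_i(t),X_j(t)\big),\qquad t>0 .
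$$

Along a *sequence of networks* only the graph varies, while $\mu$ and all the other parameters are fixed.

## 3 Correlation structure of the network

With the fundamental matrix $\Phi(t)=e^{At}$, the solution of (2.2) is

$$
X(t)=\sigma_1\int_0^t\Phi(t-s)\,dB(s)+\Phi(t)X(0)+\int_0^t\Phi(s)\,\xi\,ds .
$$

The vectors $\sigma_1B(1)$, $X(0)$ and $\xi$ have covariance matrices $p_m\mathrm{Id}+c_m\mathbf 1\mathbf 1^T$, for $m=1,2,3$ respectively, where

$$
\begin{aligned}
p_1&=(1-C_1)\sigma_1^2, & p_2&=(1-C_2)\sigma_2^2, & p_3&=(1-C_3)\sigma_3^2S(\mu)^2/M,\\
c_1&=C_1\sigma_1^2, & c_2&=C_2\sigma_2^2, & c_3&=C_3\sigma_3^2S(\mu)^2 .
\end{aligned}
$$

To treat the three sources together, for a function $F(s,r)$ on $[0,t]^2$ we write

$$
\langle F\rangle=p_1\int_0^tF(s,s)\,ds+p_2F(t,t)+p_3\int_0^t\!\!\int_0^tF(s,r)\,ds\,dr .
$$

This functional is linear, positive, and invariant under the exchange of $s$ and $r$. Independence of the sources, the Itô isometry and $\Phi(s)\mathbf 1=e^{\alpha s}\mathbf 1$ give

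$$
\operatorname{Cov}X(t)=\Gamma+\gamma\,\mathbf 1\mathbf 1^T,\qquad \Gamma=\big\langle\Phi(s)\Phi(r)^T\big\rangle, \tag{3.1}
$$

$$
\gamma=c_1\int_0^te^{2\alpha s}ds+c_2e^{2\alpha t}+c_3\Big(\int_0^te^{\alpha s}ds\Big)^2 .
$$

For a real row vector $u$, with $|\cdot|$ the Euclidean norm, we have

$$
u\Gamma u^T=p_1\int_0^t|u\Phi(s)|^2ds+p_2|u\Phi(t)|^2+p_3\Big|\int_0^tu\Phi(s)\,ds\Big|^2\ \ge0. \tag{3.2}
$$

We will compare this with its scalar analogue, defined for real $b$ by

$$
q_b=\big\langle e^{b(s+r)}\big\rangle=p_1\int_0^te^{2bs}ds+p_2e^{2bt}+p_3\Big(\int_0^te^{bs}ds\Big)^2. \tag{3.3}
$$

Suppose that $Av=av$, with $a$ and $v$ real and $|v|=1$. Then $u\Phi(s)v=e^{as}uv$, and the Cauchy–Schwarz inequality in each term of (3.2) gives

$$
u\Gamma u^T\ge(uv)^2q_a. \tag{3.4}
$$

In particular, $v=\mathbf 1/\sqrt N$ gives $\operatorname{Var}X_i(t)\ge q_\alpha/N+\gamma$. So $\rho_{ij}(t)$ is well defined whenever all $C_m\ge0$.

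## 4 Estimate of the fundamental matrix

We put $h=e^{-(s+r)/\tau}$, $q_*=\langle h\rangle$ and $x=|g|(s+r)$, so that $0\le x\le2|g|t$. The exponential series gives

$$
\Phi(s)\Phi(r)^T=h\sum_{k,l\ge0}\frac{(gs)^k(gr)^l}{k!\,l!}\,P^k(P^l)^T. \tag{4.1}
$$

The entries of $P$ and $P^T$ lie in $[0,1/M]$. Multiplying a matrix by $P$ on the left, or by $P^T$ on the right, replaces its entries by averages of its entries. Therefore the entries of $P^k(P^l)^T$ lie in $[0,1/M]$ whenever $k+l\ge1$.

The absolute values of the coefficients with $k+l=n$ add up to $x^n/n!$. Hence, for every graph,

$$
|\Gamma_{ij}-q_*\delta_{ij}|\le\frac{\langle h(e^x-1)\rangle}{M}\le q_*\eta,\qquad \eta=\frac{e^{2|g|t}-1}{M}. \tag{4.2}
$$

In particular, $\Gamma_{ii}\le q_*e^{2|g|t}$.

## 5 Failure of the mean-field theory

Since $X$ is Gaussian, its components are independent exactly when they are uncorrelated. We say that a sequence of networks *propagates chaos* if $\max_{i\ne j}|\rho_{ij}(t)|\to0$ for every $t>0$. Theorems 1, 2 and 3 below correspond to Sections 7.1, 7.2 and 7.3 of [1].

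### 5.1 Correlated sources prevent independence for $N\to\infty$

A fixed negative $C_m$ does not define a covariance matrix for large $N$, so only $C_m\ge0$ is relevant.

**Theorem 1.** *Let $C_1,C_2,C_3\in[0,1]$, with $C_m\sigma_m>0$ for some $m$, and let $t>0$. Along every sequence of networks with $N\to\infty$,*

$$
\liminf\ \max_{i\ne j}\rho_{ij}(t)>0 .
$$

*If $M\to\infty$, as in the fully connected network, then $\rho_{ij}(t)\to\gamma/(\gamma+q_\infty)>0$ uniformly in $i\ne j$, where $q_\infty$ is the value of $q_*$ for $p_3=0$.*

*Proof.* The number $\gamma$ is positive and does not depend on the graph. By (4.2), the variances are at most a constant $L$ that does not depend on the graph either. By (3.1) and (3.2), the entries of the covariance matrix add up to at least $N^2\gamma$. So some off-diagonal entry is at least $(N\gamma-L)/(N-1)$, and the lower limit is at least $\gamma/L$.

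If $M\to\infty$, then $\eta\to0$ and $q_*\to q_\infty$. The second claim follows from (3.1) and (4.2). ∎

### 5.2 Uncorrelated sources propagate chaos exactly when $M\to\infty$

**Theorem 2.** *Let $C_1=C_2=C_3=0$. For all $i\ne j$ and $t>0$,*

$$
|\rho_{ij}(t)|\le\frac{2\,(e^{2|g|t}-1)}{M}. \tag{5.1}
$$

*If there is a connection from $j$ to $i$, and either $\Lambda>0$ or $8|g|t\le1$, then*

$$
|\rho_{ij}(t)|\ge\frac{|g|\,t\,e^{-2(|g|+1/\tau)t}}{4M}. \tag{5.2}
$$

*Hence, for either sign of $\Lambda$, a sequence of networks propagates chaos if and only if $M\to\infty$.*

*Proof.* Here $\gamma=0$. If $\eta\le1/2$, then (4.2) gives $|\rho_{ij}|\le\eta/(1-\eta)\le2\eta$. If $\eta>1/2$, then (5.1) is trivial.

For (5.2), the term $k=l=0$ of (4.1) does not contribute to $\Gamma_{ij}$. The terms with $k+l=1$ contribute a quantity with the sign of $g$ and with absolute value

$$
\tfrac12\langle hx\rangle(P_{ij}+P_{ji})\ge\frac{\langle hx\rangle}{2M}.
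$$

If $g>0$, the remaining terms are non-negative. If $8|g|t\le1$, then $x\le1/4$ and $e^x-1-x\le x/4$, so the remaining terms contribute at most $\langle hx\rangle/(4M)$ in absolute value. In both cases $|\Gamma_{ij}|\ge\langle hx\rangle/(4M)$.

Now $e^{-2t/\tau}\le h\le1$ and

$$
\langle s+r\rangle=p_1t^2+2p_2t+p_3t^3\ge t\langle1\rangle\ge tq_*,
$$

so $\langle hx\rangle\ge|g|te^{-2t/\tau}q_*$. Dividing by the bound $q_*e^{2|g|t}$ on the variances gives (5.2).

The last claim follows from (5.1), and from (5.2) at $t=1/(8|g|)$. ∎

In the circulant network of [1], each neuron on a ring is connected to its $2\nu$ nearest neighbours. For fixed $\nu,i,j,k,l$, the entry $[P^k(P^l)^T]_{ij}$ is independent of $N$ when $N$ is large. By dominated convergence in (4.1), $\rho_{ij}(t)$ has a limit as $N\to\infty$. By (5.2), for neighbouring neurons this limit is a non-zero function of $t$, as observed in [1].

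We also recover the decorrelation by strong inputs of [1, Section 6]. If $|\overline I|\to\infty$, then $|\mu|\to\infty$ because $S$ is bounded. So $g\to0$, and the bound (5.1) tends to zero at every fixed time.

### 5.3 Stochastic synchronization

#### 5.3.1 The general case

**Theorem 3.** *Let $C_1=C_2=C_3=0$. Suppose that $A$ has an algebraically simple eigenvalue $a$ with non-negative real part, and that all its other eigenvalues have negative real parts. Then $a$ is real. If $v$ is a real unit eigenvector for $a$, then*

$$
\rho_{ij}(t)=\operatorname{sgn}(v_iv_j)+O(1/t)\quad\text{as }t\to\infty,\qquad\text{whenever }v_iv_j\ne0 .
$$

*If $\Lambda>0$, then $\rho_{ij}(t)\to1$ for every pair of neurons. If $\Lambda<0$, then $\rho_{ij}(t)\to-1$ for some connected pair.*

*Proof.* The conjugate of $a$ is an eigenvalue with the same real part, so it equals $a$. Let $i\neq j$, and put $Y_i=X_i(t)/v_i$ and $Y_j=X_j(t)/v_j$. Since $\gamma=0$, the inequality (3.4) says that

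$$
\operatorname{Var}Y_i\ge q_a,\qquad\operatorname{Var}Y_j\ge q_a .
$$

On the other hand, $Y_i-Y_j=uX(t)$ for a row vector $u$ with $uv=0$. Since $(wA)v=a(wv)$, the map $w\mapsto wA$ preserves the hyperplane $\{w:wv=0\}$ and acts on the quotient as multiplication by $a$. Its eigenvalues on the hyperplane are therefore the other eigenvalues of $A$. These have negative real parts, so $|u\Phi(s)|\le Ke^{bs}$ for all $s\ge0$, with constants $K$ and $b<0$. By (3.2),

$$
\operatorname{Var}(Y_i-Y_j)\le K^2q_b .
$$

Two random variables with standard deviations $d,d'$ and correlation $\rho$ have a difference of variance $(d-d')^2+2dd'(1-\rho)$. Hence

$$
0\le1-\operatorname{sgn}(v_iv_j)\,\rho_{ij}(t)\le\frac{K^2}{2}\,\frac{q_b}{q_a}. \tag{5.3}
$$

For $|b|t\ge1$, comparing term by term,

$$
\frac{q_b}{q_a}\le\frac{p_1/(2|b|)+p_2e^{2bt}+p_3/b^2}{p_1t+p_2+p_3t^2}\le\frac1{|b|t}.
$$

This proves the limit.

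It remains to find the signs. We have $Pv=\kappa v$ with $\kappa=(a+1/\tau)/g$, and $|\kappa|\le1$ because $P$ is a stochastic matrix. If $g>0$, this gives $\alpha\ge a\ge0$. Since $A\mathbf 1=\alpha\mathbf 1$, the hypothesis forces $\alpha=a$, and $v$ is proportional to $\mathbf 1$.

If $g<0$, choose $i$ with $v_i\ne0$. Then $\sum_jP_{ij}v_iv_j=\kappa v_i^2<0$, so $v_iv_j<0$ for some $j$ connected to $i$. ∎

So the conclusion stated in [1], that all correlations tend to $1$, holds under its spectral hypothesis exactly when $\Lambda>0$. The inhibitory case does occur. For $N=2$, $\tau=\lambda=T_{MAX}=1$, $V_T=0$, $\Lambda=-4$ and $\overline I=2$, we have $\mu=0$ and $g=-1$. The eigenvalues are $0$ and $-2$, and the correlation tends to $-1$.

Two complements stated in [1] follow from the same estimates.

*Approach to criticality.* Suppose that $a=0$ in Theorem 3. Keep the graph fixed and change the parameters so that $(\tau,g)$ becomes $(\tau',g')$. The new Jacobian is

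$$
A'=\theta A+a'\,\mathrm{Id},\qquad\theta=g'/g,\qquad a'=\theta/\tau-1/\tau' .
$$

So $A'v=a'v$, and $|ue^{A's}|\le Ke^{bs/4}$ as soon as $\theta\ge1/2$ and $a'\le|b|/4$. Then (5.3) holds for the new network with the ratio $q_{b/4}/q_{a'}$. The ratios of corresponding terms in (3.3) do not depend on the $p_m$, and each tends to zero as $t\to\infty$ and $a'\to0$. Hence, for $v_iv_j\ne0$, the correlation tends to $\operatorname{sgn}(v_iv_j)$ in the joint limit $t\to\infty$, $(\tau',g')\to(\tau,g)$. This includes the stable side $a'<0$.

*Multiple eigenvalue.* Suppose that $a\ge0$ has equal algebraic and geometric multiplicity, possibly larger than one, and that the other eigenvalues have negative real parts. Let $E$ be the spectral projection for $a$, as in [1]. Since $E\Phi(s)=e^{as}E$, the vector $EX(t)$ has covariance $q_aEE^T$. Since $(\mathrm{Id}-E)\Phi(s)=O(e^{bs})$ for some $b<0$, the components of $(\mathrm{Id}-E)X(t)$ have variance $O(q_b)=o(q_a)$. So $\Gamma/q_a\to EE^T$. After normalization this is formula (7.4) of [1], for the pairs whose rows of $E$ are non-zero.

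#### 5.3.2 An example: the fully connected network

We take the parameters used in [1], namely $\lambda=T_{MAX}=1$, $V_T=0$, $\Lambda=4/\tau$ and $\overline I=-2/\tau$. Then $\mu=0$ and $g=1/\tau$. For $M=N-1$, the matrix $A$ vanishes on $\mathbf 1$ and acts on the orthogonal complement as multiplication by $\beta=-N/((N-1)\tau)$. So Theorem 3 gives synchronization for every finite $N$.

Here (3.1) can be evaluated exactly. With $E=\mathbf 1\mathbf 1^T/N$ we have $\Gamma=q_0E+q_\beta(\mathrm{Id}-E)$, and therefore

$$
\rho_{ij}(t)=\frac{q_0-q_\beta}{q_0+(N-1)q_\beta},\qquad i\ne j .
$$

If $\sigma_2=\sigma_3=0$, this gives $\rho_{ij}(Nz)\to z/(z+\tau/2)$ as $N\to\infty$, for every $z>0$. Synchronization then takes a time of order $N$, in agreement with the propagation of chaos at fixed times given by Theorem 2.

## 6 Conclusion

At the first perturbative order, each failure of the mean-field theory has an elementary cause. A correlated source adds the same constant to all the covariances. With uncorrelated sources, a direct connection contributes a correlation of order $1/M$, which longer paths cannot cancel at short times. Under the hypothesis of Theorem 3, suitably weighted differences of neurons fluctuate much less than the neurons themselves.

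The theorems concern the process $X$, as the derivations of [1] do. Appendix A transfers the three failures to the non-linear network with small intensities. For synchronization, the intensities must tend to zero before time tends to infinity, and we make no claim about the opposite order. We also do not address the monotonicity in $\nu$ seen in the plots of [1], which the criterion $M\to\infty$ does not require.

## Appendix A: Error of the first-order approximation

Let $\sigma_m=\varepsilon\hat\sigma_m$ for $m=1,\dots,5$, with $\hat\sigma_m$ fixed and $0<\varepsilon\le1$. Suppose that the entries of $Z$ and $H$ are measurable and bounded by a fixed constant on $[0,T]$. We show that

$$
\big|\operatorname{Cov}(V_i(t),V_j(t))-\operatorname{Cov}(X_i(t),X_j(t))\big|\le K\varepsilon^3,\qquad t\le T. \tag{A.1}
$$

Here and below, $K$ denotes constants independent of $\varepsilon$ and of the graph.

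For a random vector $Y$, write $\|Y\|_n=\max_i(\mathbb E|Y_i|^n)^{1/n}$. Then $\|PY\|_n\le\|Y\|_n$. The matrix $D=(\sigma_3W+\sigma_4Z)/M$ satisfies $\sum_j(\mathbb ED_{ij}^4)^{1/4}\le K\varepsilon$. The vector $U=V-\mu\mathbf 1$ solves

$$
dU=\big[-U/\tau+\Lambda P\big(S(V)-S(\mu)\mathbf 1\big)+DS(V)+\sigma_5H\big]dt+\sigma_1\,dB .
$$

Since $S$ is bounded, $\|U(t)\|_4$ is bounded on $[0,T]$. Since $S$ is also Lipschitz, $\|U(t)\|_4\le K\varepsilon+K\int_0^t\|U(s)\|_4\,ds$. Gronwall's inequality gives $\|U(t)\|_4\le K\varepsilon$.

Let $y$ be the deterministic solution of $y'=Ay+\sigma_4S(\mu)Z\mathbf 1/M+\sigma_5H$ with $y(0)=0$. The remainder $R=U-X-y$ satisfies $R(0)=0$ and

$$
R'=AR+\Lambda P\big[S(V)-S(\mu)\mathbf 1-S'(\mu)U\big]+D\big[S(V)-S(\mu)\mathbf 1\big].
$$

The functions $S'$ and $S''$ are bounded. By Taylor's formula and Hölder's inequality, the last two terms have norm $\|\cdot\|_2$ at most $K\varepsilon^2$. Gronwall's inequality now gives $\|R(t)\|_2\le K\varepsilon^2$. Since $\operatorname{Cov}V=\operatorname{Cov}U$ and $\operatorname{Cov}X=\operatorname{Cov}(U-R)$, the Cauchy–Schwarz inequality yields (A.1).

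The covariance of $X$ is exactly proportional to $\varepsilon^2$. So, in the setting of each theorem, $\operatorname{Corr}(V_i(t),V_j(t))\to\rho_{ij}(t)$ as $\varepsilon\to0$, for a fixed graph and a fixed $t>0$. In particular, in the excitatory case of Theorem 3, the correlations of the non-linear network are arbitrarily close to $1$ if we choose first $t$ large and then $\varepsilon$ small.

Finally, the proof of Theorem 1 for large $N$, and that of (5.2) for bounded $M$, produce an off-diagonal covariance of absolute value at least $c\varepsilon^2$, with $c>0$ independent of $N$. The variances are at most $K\varepsilon^2$. By (A.1), both failures of independence persist in the non-linear network as $N\to\infty$, for every sufficiently small fixed $\varepsilon$.
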